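\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\WG}{W\text{-}G}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title[A short proof of a stochastic comparison]{A short proof of a stochastic comparison for the smallest order statistic from Weibull-G and Gompertz-Makeham distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Datta and Gupta compared the minima of independent Weibull-G samples in the hazard rate order under chain majorization of the parameter matrices. The common shape parameter is at least $2$, and the baseline odds function is convex with increasing second derivative. We prove this comparison, for a majorizing matrix with similarly ordered rows, by one chain of two inequalities: Jensen's, then Chebyshev's. The proof never differentiates the hazard rate. It treats all sample sizes and all doubly stochastic matrices at once, and it also covers Gompertz-Makeham samples with a common Makeham term. Examples show that the original statements need two small corrections. We also give short proofs of the companion results for maxima under weak supermajorization.
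\end{abstract}

\maketitle

\noindent MSC 60E15, 62N05, 90B25

\section{Introduction}

A series system with component lifetimes $X_1,\ldots,X_n$ fails at time $X_{1:n}=\min_i X_i$, and a parallel system fails at time $X_{n:n}=\max_i X_i$. A basic question in reliability is how these two order statistics respond when the parameters of independent components are made more alike.

We consider two families of lifetimes. Let $F$ be an absolutely continuous distribution function with $F(0)=0$ and $F<1$, and let $w=F/(1-F)$ be its odds function. The Weibull-G distribution $\WG(\alpha,\beta,\gamma)$ with baseline $F$ (see \cite{BSC,CKM}) has survival function
\[
\exp\{-\alpha\, w(\gamma x)^{\beta}\},\qquad x>0.
\]
The Gompertz-Makeham distribution $GM(\alpha,\beta,\lambda)$ has survival function
\[
\exp\Bigl\{-\lambda x-\frac{\alpha}{\beta}(e^{\beta x}-1)\Bigr\},\qquad x>0.
\]
All parameters are positive.

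Chowdhury, Kundu and Mishra \cite{CKM} ordered Weibull-G minima by hazard rate when one parameter vector is majorized and the other is fixed. Kundu, Chowdhury and Balakrishnan \cite{KCB} did the same for Gompertz-Makeham minima. Two parameter vectors were varied together, through chain majorization, by Balakrishnan, Haidari and Masoumifard \cite{BHM} for generalized exponential components and by Biswas and Gupta \cite{BG} for exponentiated Gumbel type-II components. The main theorem of Datta and Gupta \cite[Theorem 1, extended in Theorems 2 and 3]{DG} is the Weibull-G result of this kind. Their proof uses a differential criterion for chain majorization from \cite[Chapter 15]{MOA}, and verifies it by differentiating the hazard rate twice in $\gamma$. It then passes from two components to $n$, and from one T-transform to several.

We prove the theorem directly. Suppose that $\beta\ge2$, that $w$ and $w'$ are convex, and that the rows of the majorizing matrix are similarly ordered. The hazard rate of a component is a constant times a product of four factors, each a nonnegative increasing convex function of one parameter. Jensen's inequality moves an average outside each factor, and Chebyshev's inequality moves it outside the product. Summing over the components finishes the proof (Theorem \ref{main}). The differential criterion, the derivative computations and the iteration over T-transforms are not needed. Neither is the condition that \cite[Theorem 3]{DG} places on the intermediate matrices.

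The printed statements in \cite{DG} need two corrections. Theorem 1 there asks for similar ordering of the majorized matrix. This is equivalent to our hypothesis unless the two columns of that matrix coincide, and in that case the printed statement can fail. In Theorems 2 and 3 there, the two samples must be interchanged in the conclusion. Example \ref{ex1} shows that both corrections are necessary.

Our tools are classical. Applying Jensen's inequality along a doubly stochastic matrix and summing goes back to Schur (see \cite{MOA}). With two points, Jensen's inequality followed by Chebyshev's is the usual proof that a product of nonnegative increasing convex functions is convex \cite[Exercise 3.32]{BV}. General majorization inequalities for similarly ordered arguments are due to Fan and Lorentz \cite{FL}. For smooth $w$, Theorem \ref{main} can also be deduced, even under majorization of each row separately, from the rearrangement inequality and \cite[Theorems 3.1 and 3.2]{CKM}. Those two theorems again rest on differential criteria. Our contribution is thus the short proof, which uses none of these comparison results.

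Section 2 fixes the notation and proves the elementary inequalities we use. Section 3 treats Weibull-G samples, Section 4 treats Gompertz-Makeham samples, and Section 5 concludes. The main proof consists of Lemma \ref{cheb} and the proof of Theorem \ref{main}. Subsections 3.2 and 4.2, on maxima, are independent of it.

\section{Definitions}

The words increasing and decreasing are meant in the weak sense. For a lifetime $X$, write $F_X$, $\overline F_X$ and $r_X=-(\log\overline F_X)'$ for its distribution function, survival function and hazard rate. We use three orders from \cite{SS}:
\begin{enumerate}
\item $X\le_{st}Y$ if $F_X\ge F_Y$;
\item $X\le_{hr}Y$ if $\overline F_Y/\overline F_X$ is increasing, which holds when $r_X\ge r_Y$;
\item $X\le_{rh}Y$ if $F_Y/F_X$ is increasing.
\end{enumerate}
Survival functions of independent components multiply, so $r_{X_{1:n}}=\sum_i r_{X_i}$.

\subsection{Vector majorization}
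A vector $\underline a$ is \emph{weakly supermajorized} by $\underline b$, written $\underline a\prec^w\underline b$, if for every $k$ the sum of the $k$ smallest entries of $\underline a$ is at least the corresponding sum for $\underline b$.

\subsection{Multivariate chain majorization}
A square matrix $Q=(q_{ij})$ is \emph{doubly stochastic} if its entries are nonnegative and all its row and column sums equal $1$. A \emph{T-transform} is a matrix $T^\delta=\delta I+(1-\delta)\Pi$, where $0\le\delta\le1$ and $\Pi$ is the matrix of a transposition. For $2\times n$ matrices, write $A\prec A^*$ if $A=A^*Q$ with $Q$ doubly stochastic. Write $A\ll A^*$ (\emph{chain majorization}) if $Q$ can be taken to be a product of T-transforms. Such products are doubly stochastic, so $A\ll A^*$ implies $A\prec A^*$.

As in \cite{DG}, $P_n$ is the set of positive $2\times n$ matrices whose rows $\underline a,\underline b$ are \emph{similarly ordered}, meaning that $(a_i-a_k)(b_i-b_k)\ge0$ for all $i,k$. Equivalently, some permutation of the columns makes both rows increasing.

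\subsection{Elementary inequalities}
Given weights $p_i\ge0$ with sum $1$, put $\E[a]=\sum_i p_ia_i$. Products and functions of sequences are taken term by term. Jensen's inequality says that $f(\E[a])\le\E[f(a)]$ for convex $f$.

\begin{lem}[Chebyshev, see \cite{HLP}]\label{cheb}
If $a^{(1)},\ldots,a^{(m)}$ are nonnegative increasing sequences of length $n$, then
$\E[a^{(1)}]\cdots\E[a^{(m)}]\le\E[a^{(1)}\cdots a^{(m)}]$.
\end{lem}

\begin{proof}
For two such sequences,
\[
\E[ab]-\E[a]\,\E[b]=\sum_{i<k}p_ip_k(a_k-a_i)(b_k-b_i)\ge0.
\]
Since $ab$ is again nonnegative and increasing, further factors can be absorbed one at a time.
\end{proof}

The next two standard facts are used only for maxima.

\begin{lem}[see {\cite[Chapter 3]{MOA}}]\label{weak}
Let $g$ be differentiable, decreasing and convex on $(0,\infty)$. If $\underline a\prec^w\underline b$ are positive vectors, then $\sum_i g(a_i)\le\sum_i g(b_i)$.
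\end{lem}

\begin{proof}
Sort both vectors increasingly, and put $d_i=-g'(a_i)$ and $d_{n+1}=0$. Then $d_1\ge\cdots\ge d_{n+1}$, so
\[
\sum_{i=1}^n\bigl(g(b_i)-g(a_i)\bigr)\ge\sum_{i=1}^n d_i(a_i-b_i)
=\sum_{k=1}^n(d_k-d_{k+1})\sum_{i=1}^k(a_i-b_i)\ge0.\qedhere
\]
\end{proof}

\begin{lem}\label{rho}
The function $\rho(s)=s/(e^s-1)$ is decreasing and convex on $(0,\infty)$.
\end{lem}

\begin{proof}
The second derivative of $\rho(2t)=t\coth t-t$ is $2(t\coth t-1)/\sinh^2t$, which is nonnegative because $\tanh t\le t$. A convex function that tends to $0$ at infinity is decreasing.
\end{proof}

\section{Results}

From now on, each of $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$ is a family of independent random variables.

\subsection{The smallest order statistic under multivariate majorization}
In this subsection $X_i\sim\WG(\alpha_i,\beta,\gamma_i)$ and $Y_i\sim\WG(\alpha_i^*,\beta,\gamma_i^*)$, with a common baseline, and
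\[
A=\begin{bmatrix}\alpha_1&\cdots&\alpha_n\\ \gamma_1&\cdots&\gamma_n\end{bmatrix},\qquad
A^*=\begin{bmatrix}\alpha_1^*&\cdots&\alpha_n^*\\ \gamma_1^*&\cdots&\gamma_n^*\end{bmatrix}.
\]
The assumption of \cite{DG} that $w''$ is increasing is used only through its consequence that $w'$ is convex.

\begin{theorem}\label{main}
Let $\beta\ge2$, and let $w$ be differentiable with $w$ and $w'$ convex on $(0,\infty)$. If $A^*\in P_n$ and $A\prec A^*$, then $X_{1:n}\ge_{hr}Y_{1:n}$. In particular, this holds if $A^*\in P_n$ and $A\ll A^*$.
\end{theorem}

\begin{proof}
Relabel the $Y_i$ so that both rows $\alpha^*,\gamma^*$ of $A^*$ are increasing, and write $A=A^*Q$ with $Q$ doubly stochastic. Fix $x>0$. The hazard rate of $\WG(\alpha,\beta,\gamma)$ at $x$ is
\[
\beta\,\alpha\,\gamma\,u(\gamma)\,v(\gamma),\qquad\text{where } u(\gamma)=w(\gamma x)^{\beta-1},\quad v(\gamma)=w'(\gamma x).
\]
Both $w$ and $w'$ are nonnegative, increasing and convex. Since $\beta-1\ge1$, so are $u$ and $v$.

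Fix $j$ and take the weights $p_i=q_{ij}$, so that $\alpha_j=\E[\alpha^*]$ and $\gamma_j=\E[\gamma^*]$. Jensen's inequality for $u$ and $v$, followed by Lemma \ref{cheb}, gives
\begin{align*}
r_{X_j}(x)&\le\beta\,\E[\alpha^*]\,\E[\gamma^*]\,\E[u(\gamma^*)]\,\E[v(\gamma^*)]\\
&\le\beta\,\E[\alpha^*\gamma^*u(\gamma^*)v(\gamma^*)]=\sum_i q_{ij}\,r_{Y_i}(x).
\end{align*}
Sum over $j$. Since $\sum_j q_{ij}=1$, we get $r_{X_{1:n}}(x)\le r_{Y_{1:n}}(x)$.
\end{proof}

A baseline with a finite right endpoint $b$ can be allowed too, with the hypotheses on $w$ imposed on $(0,b)$. The proof then applies for $x<b/\max_i\gamma_i^*$, and $\overline F_{Y_{1:n}}$ vanishes from that point on.

Taking $Q$ to be one T-transform, or a product of several, gives Theorems 2 and 3 of \cite{DG} with the direction corrected. Theorem 1 of \cite{DG} assumes $A\in P_2$ in place of $A^*\in P_2$. Apart from one degenerate case, that form follows immediately.

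\begin{theorem}\label{two}
Let $n=2$, and let $\beta$ and $w$ be as in Theorem \ref{main}. If $A\ll A^*$, $A\in P_2$ and the columns of $A$ are distinct, then $X_{1:2}\ge_{hr}Y_{1:2}$.
\end{theorem}

\begin{proof}
Every $2\times2$ doubly stochastic matrix is a T-transform. So $A=A^*T^\delta$, and $\delta\ne1/2$ because the columns of $A$ differ. The identity
\[
(\alpha_1-\alpha_2)(\gamma_1-\gamma_2)=(2\delta-1)^2(\alpha_1^*-\alpha_2^*)(\gamma_1^*-\gamma_2^*)
\]
shows that $A\in P_2$ if and only if $A^*\in P_2$. Apply Theorem \ref{main}.
\end{proof}

If the columns of $A$ coincide, Theorem \ref{main} still applies whenever $A^*\in P_2$. Part (a) of the next example shows that this condition cannot be dropped.

\begin{example}\label{ex1}
Take $\beta=2$ and the exponential baseline, so that $w(t)=e^t-1$. A component has hazard rate $2\alpha\gamma(e^{\gamma x}-1)e^{\gamma x}$, which is asymptotic to $2\alpha\gamma^2x$ as $x\downarrow0$.

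(a) Let
\[
A^*=\begin{bmatrix}7&1\\1&3\end{bmatrix},\qquad
A=A^*T^{1/2}=\begin{bmatrix}4&4\\2&2\end{bmatrix}\in P_2.
\]
The printed hypotheses of \cite[Theorem 1]{DG} hold. However, $r_{X_{1:2}}(x)/r_{Y_{1:2}}(x)\to32/16$ as $x\downarrow0$, so $X_{1:2}\ge_{hr}Y_{1:2}$ is false.

(b) Theorems 2 and 3 of \cite{DG} obtain $A^*$ from $A\in P_n$ by T-transforms and assert that $X_{1:n}\ge_{hr}Y_{1:n}$. Let
\[
A=\begin{bmatrix}1&1&1\\1&2&3\end{bmatrix},\qquad
A^*=\begin{bmatrix}1&1&1\\2&2&2\end{bmatrix}.
\]
Both lie in $P_3$, and $A^*$ arises by averaging the first and last columns of $A$, once or repeatedly. Here $r_{X_{1:3}}(x)/r_{Y_{1:3}}(x)\to14/12$, so the assertion fails. Theorem \ref{main} gives the opposite ordering.
\end{example}

\subsection{The largest order statistic under vector majorization}
The next two results correspond to Theorems 4 and 5 of \cite{DG}. The first keeps their idea of using the convexity of $\rho$. In the second, a composition of concave functions replaces their repeated differentiations. Both allow any $\beta>0$.

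\begin{theorem}\label{rh}
Let $X_i\sim\WG(\alpha_i,\beta,\gamma)$ and $Y_i\sim\WG(\alpha_i^*,\beta,\gamma)$, with a common baseline. If $\underline\alpha\prec^w\underline\alpha^*$, then $X_{n:n}\le_{rh}Y_{n:n}$.
\end{theorem}

\begin{proof}
Put $z=w(\gamma x)^\beta$, which increases with $x$. Both distribution functions vanish when $z=0$. For $z>0$ the ratio $F_{Y_{n:n}}(x)/F_{X_{n:n}}(x)$ equals
$R(z)=\prod_i(1-e^{-\alpha_i^*z})/(1-e^{-\alpha_iz})$. By Lemmas \ref{weak} and \ref{rho},
\[
z\,(\log R)'(z)=\sum_i\rho(\alpha_i^*z)-\sum_i\rho(\alpha_iz)\ge0.\qedhere
\]
\end{proof}

In \cite{DG} this result is stated under weak \emph{sub}majorization. That hypothesis does not suffice: it allows $\alpha_i=1$ and $\alpha_i^*=2$ for all $i$, and then $R(z)=(1+e^{-z})^n$ is strictly decreasing.

\begin{theorem}\label{st}
Let $X_i\sim\WG(\alpha,\beta,\gamma_i)$ and $Y_i\sim\WG(\alpha,\beta,\gamma_i^*)$, with $w(t)=e^t-1$. If $\underline\gamma\prec^w\underline\gamma^*$, then $X_{n:n}\le_{st}Y_{n:n}$.
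\end{theorem}

\begin{proof}
Fix $x>0$. Then $\log F_{X_{n:n}}(x)=\sum_iL(m(\gamma_i))$, where
\[
L(s)=\log\bigl(1-\exp(-e^s)\bigr),\qquad m(\gamma)=\log\alpha+\beta\log(e^{\gamma x}-1).
\]
The derivatives $L'(s)=\rho(e^s)$ and $m'(\gamma)=\beta x/(1-e^{-\gamma x})$ are positive and decreasing, so $L\circ m$ is increasing and concave. Lemma \ref{weak} with $g=-L\circ m$ gives $F_{X_{n:n}}(x)\ge F_{Y_{n:n}}(x)$.
\end{proof}

\section{Gompertz-Makeham distribution}

The hazard rate of $GM(\alpha,\beta,\lambda)$ is $\lambda+\alpha e^{\beta x}$, so the argument of Theorem \ref{main} applies with two factors in place of four.

\subsection{The smallest order statistic under multivariate majorization}
Let $X_i\sim GM(\alpha_i,\beta_i,\lambda)$ and $Y_i\sim GM(\alpha_i^*,\beta_i^*,\lambda)$. Let $B$ have rows $(\alpha_i)$ and $(\beta_i)$, and let $B^*$ have rows $(\alpha_i^*)$ and $(\beta_i^*)$.

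\begin{theorem}\label{gm}
If $B^*\in P_n$ and $B\prec B^*$, then $X_{1:n}\ge_{hr}Y_{1:n}$.
\end{theorem}

\begin{proof}
Relabel so that both rows of $B^*$ are increasing, and write $B=B^*Q$. With the weights $p_i=q_{ij}$, Jensen's inequality and Lemma \ref{cheb} give, for $x>0$,
\[
r_{X_j}(x)\le\lambda+\E[\alpha^*]\,\E[e^{\beta^*x}]\le\lambda+\E[\alpha^*e^{\beta^*x}]=\sum_iq_{ij}\,r_{Y_i}(x).
\]
Sum over $j$.
\end{proof}

For $n=2$, the identity in the proof of Theorem \ref{two} lets us assume $B\in P_2$ instead, provided that the columns of $B$ are distinct. We thus obtain Theorems 6--8 of \cite{DG}, reading the second row in Theorem 7 as $(\beta_i)$, with the same two corrections as before.

\begin{example}
Use the matrices of Example \ref{ex1} as $B$ and $B^*$. In case (a),
\[
r_{X_{1:2}}(x)-r_{Y_{1:2}}(x)=e^x(e^x-1)(7-e^x)>0\qquad\text{for }0<x<\log7.
\]
In case (b), $r_{X_{1:3}}(x)-r_{Y_{1:3}}(x)=e^x(e^x-1)^2>0$ for all $x>0$. So both corrections are needed here too.
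\end{example}

\subsection{The largest order statistic under vector majorization}
The last result is \cite[Theorem 10]{DG}; a version for dependent samples appears in \cite{KCB}.

\begin{theorem}
Let $X_i\sim GM(\alpha_i,\beta,\lambda)$ and $Y_i\sim GM(\alpha_i^*,\beta,\lambda)$. If $\underline\alpha\prec^w\underline\alpha^*$, then $X_{n:n}\le_{st}Y_{n:n}$.
\end{theorem}

\begin{proof}
Fix $x>0$, and put $c=(e^{\beta x}-1)/\beta$ and $g(\alpha)=-\log(1-e^{-\lambda x-c\alpha})$. The derivative $g'(\alpha)=-c/(e^{\lambda x+c\alpha}-1)$ is negative and increasing. Since $-\log F_{X_{n:n}}(x)=\sum_ig(\alpha_i)$, Lemma \ref{weak} gives $F_{X_{n:n}}(x)\ge F_{Y_{n:n}}(x)$.
\end{proof}

\section{Conclusion}

The hazard rate comparisons rest on one fact. When similarly ordered parameter pairs are averaged, the hazard rate at the averaged pair is at most the average of the hazard rates. This holds for Weibull-G components with common $\beta\ge2$ and with $w$ and $w'$ convex, and for Gompertz-Makeham components with common $\lambda$. In both cases it follows from the inequalities of Jensen and Chebyshev, and summing it over the columns of a doubly stochastic matrix orders the two series systems.

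\end{document}
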